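\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,enumerate,geometry,hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{assumptionA}{\textbf{A}\hspace{-3pt}}
\newtheorem{assumptionH}{\textbf{H}\hspace{-3pt}}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\X}{\mathsf{X}}
\newcommand{\rmd}{\mathrm{d}}
\newcommand{\rme}{\mathrm{e}}
\newcommand{\rmL}{\mathrm{L}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\PE}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{On fully adapted weights and two-filter approximations of arbitrary order in general state space models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The fully adapted weight of the two-filter smoother integrates one hidden state out between two particles. In its usual role it only affects the constant in front of the error $N^{-1/2}$. We show that it can change the rate. If $k$ consecutive states can be integrated out between two given points, the particles of the usual forward and backward filters can be reweighted, in $\mathcal{O}(N^2)$ operations per time step, to approximate the likelihood and the marginal smoothing densities with error $N^{-(k+1)/2}$. No smoothness is required and the state space is arbitrary. We prove a time uniform deviation inequality and a limit theorem. We also show that the exponent of $N$ is optimal, and that one-sided lookahead weights of fixed depth cannot improve on $N^{-1/2}$.
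\end{abstract}

\section{Introduction}
Inference in a state space model rests on the likelihood of the observations $Y_{0:T}$ and on the conditional laws of the hidden states $X_s$ given $Y_{0:T}$. Both involve an integral over a whole trajectory. In many models this integral is out of reach although integrals over a few consecutive states are explicit. Linear models with Gaussian mixture noises, for which a two-filter smoother was given in \cite{kitagawa}, are the classical example: integrating $k$ states produces a number of terms exponential in $k$.

Particle smoothers replace the integrals by sums over $N$ random points per time step. Their error is of order $N^{-1/2}$, whether their cost is linear or quadratic in $N$. This is the case for the backward smoothing algorithms \cite{dgmo}, for PaRIS \cite{paris}, and for the estimators which sum over all paths through the particles \cite{kuntz,brady}. For the two-filter algorithms of \cite{bdm,fwt}, Nguyen, Le Corff and Moulines \cite{nlm} proved central limit theorems and deviation bounds of the form $B\exp(-CN\epsilon^2)$; see \cite{persing} for the likelihood. Under mixing conditions, the usual likelihood estimator has relative variance of order $T/N$ \cite{cerou,berard}. Block sampling \cite{block}, lookahead \cite{lookahead} and twisting \cite{twisted} use integrals over a few states to reduce the constants in these results. Quasi-Monte Carlo methods converge faster \cite{fearnhead,sqmc}, but they rely on regularity of the model and their gain fades with the dimension.

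The two-filter algorithm of \cite{fwt} contains an object with no counterpart in the forward filter. Its fully adapted weight, see \cite[Section~2.3]{nlm}, is
\begin{equation}\label{eq:star}
\vartheta^\star_{s|T}(x,x')=\int q(x,x_s)g_s(x_s)q(x_s,x')\,\rmd x_s\;,
\end{equation}
where $q$ is the transition density and $g_s$ the likelihood of $Y_s$. It is pinned at both ends, whereas the fully adapted weight of the forward filter is pinned at one end only. In \cite{fwt,nlm} it serves to select pairs of particles. We ask what accuracy $N$ particles can deliver when this function, or its analogue for $k$ states, is used in the best possible way.

The answer is $N^{-(k+1)/2}$, and it is attained by reweighting the particles that the two filters already produce. The cost is quadratic in $N$, as in \cite{bdm}. The weight \eqref{eq:star} therefore squares the error, and for $k\ge2$ the method beats the Monte Carlo rate at equal cost. An unbiased likelihood estimator with bounded relative variance needs $T^{1/(k+1)}$ particles instead of $T$. When integrating $k$ states costs $m^k$, accuracy $\epsilon$ for the smoothing densities costs $\exp\{\mathcal{O}(\sqrt{\log(1/\epsilon)})\}$ per time step, which is less than any power of $1/\epsilon$. Lower bounds match the rate and the form of this cost, and show that the weights must be pinned at both ends.

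The algorithm keeps the sampling error of each step as a signed function and samples it again at the next step. Only a product of $k+1$ successive errors is discarded. For $k=0$ this is the marginal particle filter of \cite{klaas}. For $k=1$ the algebra is that of Kulkarni's method for integral equations \cite{kulkarni}, see also \cite{allouch}, which discards $(I-P)K(I-P)$ for a deterministic projection $P$ and draws its accuracy from smoothness. Carrying a residual forward is also familiar as error feedback in gradient compression \cite{seide}. The limit theorem uses an expansion of Hoeffding type \cite{hoeffding}. The main lower bound applies the argument of the van Trees inequality \cite{gill} to a bilinear form resembling those of \cite{aaronson}.

Section~\ref{sec:algo} defines the algorithm. Section~\ref{sec:dev} gives nonasymptotic bounds under strong mixing, and Section~\ref{sec:clt} gives the limit law without mixing. Section~\ref{sec:opt} deals with optimality and cost. The proofs are gathered in Section~\ref{sec:proofs}, and two classical inequalities are recalled in the appendix.

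\subsection*{Notations and conventions}
The measurable space $\X$ carries a $\sigma$-finite measure $\lambda$, also written $\rmd x$. The hidden chain has initial law $\chi$ and transition density $q$ with respect to $\lambda$. The observations are fixed and enter through functions $g_0,\dots,g_T$. We write $\nu[f]=\int f\rmd\nu$ and $\osc(f)=\sup f-\inf f$, and we set
\[
\mu_0(\rmd x)=g_0(x)\chi(\rmd x)\;,\qquad \mu_t(\rmd x)=g_t(x)\rmd x\quad(t\ge1)\;.
\]
An extra point $\partial\notin\X$ stands for a free end: $q(x,x')=1$ if $x$ or $x'$ equals $\partial$. The following assumption is in force throughout.
\begin{assumptionA}\label{A1}
The density $q$ is bounded, and each $g_t$ is bounded and positive.
\end{assumptionA}

\section{The two-filter algorithm of depth $k$}\label{sec:algo}
For $-1\le r<t\le T+1$, define the \emph{bridge}
\[
K_{r,t}(x_r,x_t)=\int\prod_{u=r}^{t-1}q(x_u,x_{u+1})\prod_{u=r+1}^{t-1}\mu_u(\rmd x_u)\;,
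\]
where $x_{-1}$ and $x_{T+1}$ always equal $\partial$. Its \emph{length} is the number $t-r-1$ of integrated states. The bridge of length $0$ is $q$, and $K_{s-1,s+1}$ is the weight \eqref{eq:star}. The functions $K_{r,t}(\cdot,\partial)$ are the usual lookahead weights. With $\alpha_t=K_{-1,t}(\partial,\cdot)$ and $\beta_t=K_{t,T+1}(\cdot,\partial)$, the likelihood and the marginal smoothing distributions are
\begin{equation}\label{eq:target}
Z=\alpha_{T+1}(\partial)\;,\qquad \phi_{s|T}(\rmd x)=Z^{-1}\alpha_s(x)\beta_s(x)\mu_s(\rmd x)\;.
\end{equation}
We fix $k\ge0$ and suppose that bridges of length at most $k$ can be evaluated.

\subsection{Forward filter}
Run any auxiliary particle filter, as in \cite[Section~2.1]{nlm}, with initial proposal $\rho_0$, proposal densities $p_t$, adjustment weights $\vartheta_t$ and importance weights $\omega_t^i$. Let $\F_t$ be its history up to time $t$, with $\F_{-1}$ trivial. Given $\F_{t-1}$, the particles $\xi_t^1,\dots,\xi_t^N$ are i.i.d.\ with law $\pi_t^N$, where
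\[
\pi_0^N=\rho_0\;,\qquad \pi_t^N(\rmd x)\propto\sum_{i=1}^N\omega_{t-1}^i\vartheta_t(\xi_{t-1}^i)p_t(\xi_{t-1}^i,x)\,\rmd x\;.
\]
We assume that $\pi_t^N$ is equivalent to $\mu_t$, and put
\[
w_t=\frac{\rmd\mu_t}{\rmd\pi_t^N}\;,\qquad \mu_t^N=\frac1N\sum_{i=1}^Nw_t(\xi_t^i)\,\delta_{\xi_t^i}\;.
\]
The exact step, the sampled step and their difference are
\[
L_tf(y)=\mu_t[fq(\cdot,y)]\;,\qquad L_t^Nf(y)=\mu_t^N[fq(\cdot,y)]\;,\qquad D_t=L_t-L_t^N\;,
\]
for $y\in\X\cup\{\partial\}$. Thus $\alpha_0=1$ and $\alpha_{t+1}=L_t\alpha_t$. Starting from $a_{0,0}=1$ and $a_{0,j}=0$ for $j\ge1$, define
\begin{equation}\label{eq:rec}
\alpha_t^N=\sum_{j=0}^ka_{t,j}\;,\qquad a_{t+1,0}=L_t^N\alpha_t^N\;,\qquad a_{t+1,j}=D_ta_{t,j-1}\quad(1\le j\le k+1)\;.
\end{equation}
The function $a_{t,k+1}$ is used only in the analysis. It is the discarded term, since \eqref{eq:rec} gives
\begin{equation}\label{eq:key}
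\alpha_{t+1}^N=L_t\alpha_t^N-a_{t+1,k+1}\;.
\end{equation}
Moreover, $a_{t,j}=0$ for $j>t$, and
\begin{equation}\label{eq:prod}
a_{t,j}=D_{t-1}\cdots D_{t-j}\,a_{t-j,0}\qquad(1\le j\le t)\;.
\end{equation}

The recursion can be carried out exactly. Set $\xi_{-1}^i=\partial$. The operator $L_t$ maps $K_{r,t}(\xi_r^i,\cdot)$ to $K_{r,t+1}(\xi_r^i,\cdot)$, and $L_t^Nf$ is a combination of the $q(\xi_t^i,\cdot)$ whose coefficients require only the values $f(\xi_t^i)$. By induction, $a_{t,j}$ is a linear combination of the functions $K_{r,t}(\xi_r^i,\cdot)$ with $t-j-1\le r<t$, and it is enough to store the coefficients. One time step takes at most $(k+1)N^2$ bridges of length at most $k$, $N^2$ values of $p_t$, and $\mathcal{O}((k+1)^2N^2)$ arithmetic operations.

\subsection{Backward filter}
Run independently a backward information filter, as in \cite[Section~2.2]{nlm}, with any artificial priors $\gamma_t$. For $t=T,\dots,1$, given the later generations, its particles $\check\xi_t^i$ are i.i.d.\ with an explicit law $\check\pi_t^N$, assumed equivalent to $\mu_t$. Define $\check w_t$ and $\check\mu_t^N$ from them as above. Since $\beta_T=1$ and $\beta_{t-1}(x)=\mu_t[q(x,\cdot)\beta_t]$, the recursion \eqref{eq:rec} applies with time reversed and the arguments of $q$ exchanged. It yields functions $\beta_T^N,\dots,\beta_0^N$.

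\subsection{Approximations of the likelihood and of the smoothing distributions}
The estimators are
\begin{equation}\label{eq:est}
Z^N=\alpha_{T+1}^N(\partial)\;,\qquad \phi_{s|T}^N(\rmd x)=\frac{\alpha_s^N(x)\beta_s^N(x)\mu_s(\rmd x)}{\mu_s[\alpha_s^N\beta_s^N]}\;.
\end{equation}
Both may take negative values. The second is a signed version of the mixture that the algorithms of \cite{bdm,fwt} take as their target. It must be used as a density, since replacing it by $N$ draws would bring back an error $N^{-1/2}$. The expectation of a function $h$ is obtained from $\mathcal{O}((k+1)^2N^2)$ integrals of the form $\mu_s[K_{r,s}(\xi_r^i,\cdot)\,h\,K_{s,t}(\cdot,\check\xi_t^j)]$. These are explicit, for instance, for polynomial $h$ in linear models with Gaussian mixture noises.

For bounds that are uniform in $T$ we add a safeguard. It replaces the middle equation of \eqref{eq:rec}, in both filters, by
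\begin{equation}\label{eq:safe}
a_{t+1,0}=L_t^N\bigl(\max\{\alpha_t^N,a_{t,0}/2\}\bigr)\;.
\end{equation}
This changes neither the cost nor \eqref{eq:prod}. We write $\tilde\phi_{s|T}^N$ for the resulting smoother.

\section{Exponential deviation inequality and variance bound}\label{sec:dev}
In this section we work under a strong mixing assumption.
\begin{assumptionH}\label{H1}
There exist $\sigma\ge2$ and $\kappa\ge1$ such that $\sigma^{-1}\le q\le\sigma$ and, almost surely,
\begin{enumerate}[(i)]
\item $w_t\le\kappa\mu_t(\X)$ for $0\le t\le T$, and $\check w_t\le\kappa\mu_t(\X)$ for $1\le t\le T$;
\item $\pi_t^N\le\kappa\lambda$ and $\check\pi_t^N\le\kappa\lambda$ for $1\le t\le T-1$.
\end{enumerate}
\end{assumptionH}

\begin{rem}
H\ref{H1} follows from the hypotheses of the time uniform bounds in \cite[Remark~1]{nlm}. In the notation of that paper, they give $\mu_t(\X)\ge c_-/\sigma_+$ and $g_t(y)\le\sigma_-^{-1}|\omega_t|_\infty|\vartheta_t|_\infty\,p_t(x,y)$ for $t\ge1$, as well as $w_0=\omega_0$ and $\mu_0(\X)\ge c_-$. The backward filter is handled in the same way, with an extra factor $\gamma_+/\gamma_-$. Condition (ii) holds because the proposal densities are assumed bounded there.
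\end{rem}

We denote by $\tilde\phi_{s|T}^N/\phi_{s|T}$ the pointwise ratio of the densities in \eqref{eq:est} and \eqref{eq:target}, taken to be infinite if the denominator in \eqref{eq:est} vanishes.

\begin{thm}[deviation inequality]\label{thm:dev}
Assume H\ref{H1}. There exist $0<B,C<\infty$, depending only on $\sigma$ and $\kappa$, such that for all $k\ge0$, $N\ge1$, $0\le s\le T$, $\epsilon\in(0,1]$ and every probability measure $\nu$ on $\X$,
\[
\PP\left(\nu\left[\left|\tilde\phi_{s|T}^N/\phi_{s|T}-1\right|\right]>\epsilon\right)\le B(k+1)\exp\left(-CN\epsilon^{2/(k+1)}\right)\;.
\]
\end{thm}
\begin{proof}
See Section~\ref{proof:dev}.
\end{proof}

A Dirac mass $\nu$ gives the relative error of the density at a point. The choice $\nu=\phi_{s|T}$ gives the total variation error, and hence controls $|\tilde\phi_{s|T}^N[h]-\phi_{s|T}[h]|/\osc(h)$ for all bounded $h$ at once. The exponent $N\epsilon^2$ of \cite{nlm} corresponds to $k=0$. The weight \eqref{eq:star} turns it into $N\epsilon$.

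\begin{thm}[likelihood]\label{thm:lik}
Assume H\ref{H1} and let $C=8\sigma^{12}\kappa^3$. For all $k\ge0$ and $N\ge1$, the estimator given by \eqref{eq:rec} satisfies
\[
\PE[Z^N]=Z\;,\qquad \PE\left[(Z^N/Z-1)^2\right]\le\left\{1+(C/N)^{k+1}\right\}^{T+1}-1\;.
\]
\end{thm}
\begin{proof}
See Section~\ref{proof:lik}.
\end{proof}

For fixed $k$, a bounded relative variance thus costs $\mathcal{O}(T^{1+2/(k+1)})$ operations in total, against $\mathcal{O}(T^2)$ for a particle filter.

\section{Asymptotic distribution of the smoothing error}\label{sec:clt}
For a fixed horizon, mixing can be replaced by a second moment condition.
\begin{assumptionA}\label{A2}
\begin{enumerate}[(i)]
\item As $N\to\infty$, $\pi_t^N$ and $\check\pi_t^N$ converge in total variation, in probability, to deterministic limits.
\item There exist $\iota>0$ and probability measures $\nu_t$ equivalent to $\mu_t$ such that $\pi_t^N\ge\iota\nu_t$ and $\check\pi_t^N\ge\iota\nu_t$, and such that the joint smoothing distribution has a square integrable density with respect to $\nu_0\otimes\cdots\otimes\nu_T$.
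\end{enumerate}
\end{assumptionA}
Under Assumptions A1--A3 of \cite{nlm}, part (i) follows from the consistency of the two filters and Scheff\'e's argument. Part (ii) holds for linear models on $\mathbb{R}^d$ whose initial law and noises are finite mixtures of nondegenerate Gaussians, provided each proposal contains a fixed Student component. Indeed, the joint smoothing distribution is then a finite Gaussian mixture.

Fix $s$ and a bounded measurable $h$. Let $\pi_t$ be the limit of $\pi_t^N$ if $t<s$, and of $\check\pi_t^N$ if $t>s$. Let $\mathbb{G}_t$, $t\ne s$, be independent centered Gaussian processes indexed by $\rmL^2(\pi_t)$, with covariance $\pi_t[ff']-\pi_t[f]\pi_t[f']$. A \emph{window} is a set $U$ of $k+1$ consecutive integers contained in $\{0,\dots,T\}\setminus\{s\}$. For a window $U$, write $\pi_U=\bigotimes_{t\in U}\pi_t$ and let $\mathbb{G}_U$ be the continuous linear extension to $\rmL^2(\pi_U)$ of $\bigotimes_tf_t\mapsto\prod_t\mathbb{G}_t[f_t]$. Let $H_U$ be the density with respect to $\pi_U$ of the signed measure
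\[
A\mapsto\PE\left[\left(h(X_s)-\phi_{s|T}[h]\right)\one\{(X_t)_{t\in U}\in A\}\,\middle|\,Y_{0:T}\right]\;.
\]

\begin{thm}[limit law]\label{thm:clt}
Assume A\ref{A2}. Then, as $N\to\infty$,
\[
N^{(k+1)/2}\left(\phi_{s|T}^N[h]-\phi_{s|T}[h]\right)\stackrel{\mathcal{D}}{\longrightarrow}(-1)^k\sum_U\mathbb{G}_U[H_U]\;,
\]
where the sum runs over the windows. The limit is centered with variance $\sum_U\pi_U[(\Pi_UH_U)^2]$, where $\Pi_U$ centers a function in each variable $x_t$, $t\in U$, with respect to $\pi_t$.
\end{thm}
\begin{proof}
See Section~\ref{proof:clt}.
\end{proof}

The limit belongs to the Wiener chaos of order $k+1$. As in \cite{nlm}, its variance splits into a forward part and a backward part. Each term now comes from $k+1$ consecutive sampling steps instead of one.

\section{Optimality and computational cost}\label{sec:opt}
We compare \eqref{eq:est} with all procedures that use the same kind of information. An \emph{algorithm of depth $k$ with $n$ points} knows $\X$, $\lambda$, $\chi$, $q$ and $T$, but not the functions $g_t$. It selects $n$ points of $\X$ one after the other, adaptively and possibly at random. After each choice it learns every $g_t$ at the selected points, and every bridge of length at most $k$ whose ends are selected points or $\partial$. Its computing power is unlimited. It is \emph{one-sided} if it learns only the bridges with at least one end equal to $\partial$.

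Call a model \emph{regular} if $\X$ is finite, $\chi=\lambda$ is the uniform law, and $q$ and all the $g_t$ take values in $[1/2,3/2]$. With uniform proposals, regular models satisfy H\ref{H1} with $\sigma=2$ and $\kappa=3$, and $Z^N$ is an algorithm of depth $k$ with $(T+1)N$ points.

\begin{thm}[lower bounds]\label{thm:low}
There is a universal constant $c>0$ such that the following holds for all $k\ge1$ and $n\ge1$.
\begin{enumerate}[(i)]
\item Let $T=k+1$. For every algorithm of depth $k$ with $n$ points, there is a regular model on which its output $\hat Z$ satisfies
\[
\PE\left[(\hat Z/Z-1)^2\right]^{1/2}\ge(c/n)^{(k+1)/2}\;.
\]
The same lower bound holds for the root mean square error in estimating the ratio of the density of $\phi_{T|T}$ at two prescribed points.
\item Let $T=2k$. For every one-sided algorithm of depth $k$ with $n$ points, there is a regular model on which $\PE[(\hat Z/Z-1)^2]^{1/2}\ge c\,16^{-k}n^{-1/2}$.
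\end{enumerate}
\end{thm}
\begin{proof}
See Section~\ref{proof:low}.
\end{proof}

The exponent $(k+1)/2$ of Theorems~\ref{thm:dev} and~\ref{thm:lik} is therefore optimal. Since the constants in these theorems do not depend on $k$, the depth may also grow with the required accuracy.

\begin{cor}[cost]\label{cor:cost}
Assume H\ref{H1}. Suppose that a bridge of length $j$ costs $m^j$ for some $m>1$, and that the other elementary operations have unit cost. Let $\epsilon\in(0,1)$. For suitable $k$ and $N$, a cost per time step of
\[
\exp\left\{(4+o(1))\sqrt{\ell\log m}\right\}\;,\qquad\ell\to\infty\;,
\]
is enough to obtain
\begin{enumerate}[(i)]
\item with $\ell=\log(\sqrt{2(T+1)}/\epsilon)$, an unbiased estimator of $Z$ with relative standard deviation at most $\epsilon$;
\item with $\ell=\log(1/\epsilon)$, the unnormalized densities of the $\tilde\phi^N_{s|T}$, each $\tilde\phi^N_{s|T}$ being within $\epsilon$ of $\phi_{s|T}$ in total variation with probability at least $1-\epsilon$.
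\end{enumerate}
No algorithm that accesses the $g_t$ only through their values and through bridges achieves the accuracy in (i) on all regular models with a constant smaller than $\sqrt2$ in place of $4$.
\end{cor}
\begin{proof}
See Section~\ref{proof:cost}.
\end{proof}

\begin{rem}
For example, let $\X=\{0,1\}^d$ with $\chi=\lambda$ uniform. Let $q$ and the $g_t$ lie between two positive constants and be sums of at most $M$ functions that factorize over the $d$ coordinates. A bridge of length $j$ is then a sum of at most $M^{2j+1}$ products of $d$ one-dimensional bridges. For fixed $M$, the likelihood is obtained to relative accuracy $\epsilon$ in $dT\exp\{\mathcal{O}(\sqrt{\log(T/\epsilon)})\}$ arithmetic operations. A particle filter takes of order $dT^2\epsilon^{-2}$ operations. Truncating the memory to $k$ steps gives an error bound exponentially small in $k$ at a cost exponential in $k$, which is again a power of $1/\epsilon$.
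\end{rem}

\begin{rem}
All the gains require exact bridges. Theorem~\ref{thm:low} is sharp in the number of particles, but it does not settle the optimal exponent in the number $n'$ of bridge evaluations. For $T=k+1$ our bounds place the optimal error between the orders $(n')^{-(k+1)/2}$ and $(n')^{-(k+1)/4}$.
\end{rem}

\section{Proofs}\label{sec:proofs}
Multiplying $\mu_t$ by a constant, with the particles held fixed, multiplies $\alpha_u$ and all the $a_{u,j}$, $u>t$, by that constant. Under H\ref{H1}, $\lambda(\X)\le\sigma$ and each $\mu_t$ is finite. In Sections~\ref{proof:dev} and~\ref{proof:lik} we may thus assume that each $\mu_t$ is a probability measure and that $w_t\le\kappa$. Both proofs use the following estimate.

\begin{lem}\label{lem:mom}
Assume H\ref{H1}. Let $p\ge2$ and $\delta_p=2\sigma\kappa\sqrt{p/N}$. For $1\le j\le\min(t,k+1)$ and $y\in\X\cup\{\partial\}$, with or without the safeguard,
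\[
\PE\left[|a_{t,j}(y)|^p\,\middle|\,\F_{t-j-1}\right]\le\delta_p^{jp}\,\mu_{t-j}\left[|a_{t-j,0}|^p\right]\;.
\]
\end{lem}
\begin{proof}
Let $f$ be a bounded $\F_{u-1}$-measurable random function. Given $\F_{u-1}$, $D_uf(y)$ is the mean of $N$ i.i.d.\ centered variables. Their $\rmL^p$ norm is at most $2\sigma\mu_u[w_u^{p-1}|f|^p]^{1/p}\le2\sigma\kappa\mu_u[|f|^p]^{1/p}$. Lemma~\ref{lem:rio} gives
\[
\PE\left[|D_uf(y)|^p\,\middle|\,\F_{u-1}\right]\le\delta_p^p\,\mu_u[|f|^p]\;.
\]
Apply this to \eqref{eq:prod} for $u=t-1,\dots,t-j$, using Fubini's theorem at each step.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:dev}}\label{proof:dev}
Here the safeguard is used. The letters $B$, $C$ and $c$ denote positive constants that depend only on $\sigma$ and $\kappa$ and may change from line to line. By \eqref{eq:safe}, $a_{t,0}$ is a positive combination of functions $q(x,\cdot)$. With $b_t=a_{t,0}(\partial)/\sigma$, it follows that
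\begin{equation}\label{eq:b}
0<b_t\le a_{t,0}\le\sigma^2b_t\;,\qquad b_{t+1}\ge\mu_t^N[1]\,b_t/(2\sigma)\;.
\end{equation}
Let $\Omega_u$ be the event that $\mu_v^N[1]\ge1/2$ for all $v\ge0$ with $u-k-1\le v<u$.

\begin{lem}\label{lem:good}
For all $0\le u\le T$, $\theta\in(0,1]$ and every probability measure $\nu$,
\begin{equation}\label{eq:good1}
\PP\left(\Omega_u\cap\left\{\|a_{u,j}\|_{\rmL^2(\nu)}>\theta^jb_u\text{ for some }1\le j\le k+1\right\}\right)\le B\rme^{-cN\theta^2}\;.
\end{equation}
For $0\le u<T$,
\begin{equation}\label{eq:good2}
\PP\left(\Omega_u\cap\left\{|\alpha_u^N-a_{u,0}|(\xi_u^i)>b_u/2\text{ for some }i\right\}\right)\le B\rme^{-cN}\;.
\end{equation}
\end{lem}
\begin{proof}
Both claims are trivial for $u=0$. Let $1\le j\le\min(u,k+1)$. On $\Omega_u$, \eqref{eq:b} gives
\[
|a_{u-j,0}|_\infty\le\sigma^2(4\sigma)^jb_u\le(4\sigma^3)^jb_u\;.
\]
For $p\ge2$, Lemma~\ref{lem:mom} and Markov's inequality, conditionally on $\F_{u-j-1}$, give
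\[
\PP\left(\|a_{u,j}\|_{\rmL^p(\nu)}>\{\theta/(4\sigma^3)\}^j|a_{u-j,0}|_\infty\right)\le(4\sigma^3\delta_p/\theta)^{jp}\;.
\]
For $p=N\theta^2/(8\rme\sigma^4\kappa)^2$ the right side equals $\rme^{-jp}$. If this $p$ is at least $2$, summing over $j$ proves \eqref{eq:good1}. Otherwise \eqref{eq:good1} holds with $B=\rme^2$.

Take $\nu=\delta_x$ and $\theta=1/3$ in \eqref{eq:good1}. The $\F_{u-1}$-measurable event $\Omega_u\cap\{|\alpha_u^N-a_{u,0}|(x)>b_u/2\}$ then has probability at most $B\rme^{-cN}$. Since $\pi_u^N\le\kappa\lambda$ and $\lambda(\X)\le\sigma$, the left side of \eqref{eq:good2} is at most $N\kappa\sigma B\rme^{-cN}$. The factor $N$ is absorbed by changing $B$ and $c$.
\end{proof}

\begin{prop}\label{prop:fwd}
Let $0\le s\le T$, $\epsilon\in(0,1]$ and let $\nu$ be a probability measure. With probability at least $1-B(k+1)\exp(-cN\epsilon^{2/(k+1)})$, there exists $\Lambda>0$ such that $\|\alpha_s^N/(\Lambda\alpha_s)-1\|_{\rmL^2(\nu)}\le C\epsilon$.
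\end{prop}
\begin{proof}
We may assume $s\ge1$. Let $\tau\in(0,1)$ and $d$ be as in Lemma~\ref{lem:birk}. Let $n\ge0$ be the largest integer with $\epsilon\tau^{-n/2}\le1$, and put $r=\max(0,s-1-n)$. Set
\[
\theta_u=\frac1{8\sigma^2}\left(\epsilon\,\tau^{-(s-1-u)/2}\right)^{1/(k+1)}\le\frac1{8\sigma^2}\quad(r\le u<s)\;,\qquad\theta_s=\theta_{s-1}\;.
\]
Consider the event on which, for all $r\le u<s$, $1\le j\le k+1$ and $1\le i\le N$,
\begin{equation}\label{eq:event}
\|a_{u,j}\|_{\rmL^2(\mu_u)}\le\theta_u^jb_u\;,\qquad|\alpha_u^N-a_{u,0}|(\xi_u^i)\le b_u/2\;,\qquad\|a_{s,k+1}\|_{\rmL^2(\nu)}\le\theta_s^{k+1}b_s\;.
\end{equation}
Hoeffding's inequality gives $\PP(\mu_v^N[1]<1/2)\le\rme^{-N/(2\kappa^2)}$. We use it for $\max(0,r-k-1)\le v<s$, together with Lemma~\ref{lem:good}. Since $\theta_u\le1$, \eqref{eq:event} fails with probability at most
\[
B(k+1)\rme^{-x}+B\sum_{l\ge0}\exp\left(-x\tau^{-l/(k+1)}\right)\;,\qquad x=cN\epsilon^{2/(k+1)}\;.
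\]
If $x\ge1$, then $x\tau^{-l/(k+1)}\ge x+l\log(1/\tau)/(k+1)$, so this is at most $B(k+1)\rme^{-x}$. If $x<1$, that bound holds with $B=\rme$.

We now argue on the event \eqref{eq:event}. For $r\le u<s$ put $F_{u+1}=L_u\alpha_u^N$. By the second inequality in \eqref{eq:event}, the safeguard is inactive at the particles of time $u$. Hence \eqref{eq:key} holds:
\begin{equation}\label{eq:F}
F_{u+1}=\alpha_{u+1}^N+a_{u+1,k+1}\;.
\end{equation}
As $L_ua_{u,0}\ge b_u/\sigma$, we have $|L_ua_{u,j}|\le\sigma\theta_u^jb_u\le\sigma^2\theta_u^jL_ua_{u,0}$ for $1\le j\le k+1$. Therefore
\begin{equation}\label{eq:Fpos}
\tfrac34L_ua_{u,0}\le F_{u+1}\le\tfrac54L_ua_{u,0}\;,\qquad|L_ua_{u,k+1}|\le\tfrac43\sigma^2\theta_u^{k+1}F_{u+1}\;.
\end{equation}
In particular $F_{u+1}$ is bounded away from $0$ and $\infty$. For $r<u<s$, \eqref{eq:F} gives $L_uF_u=F_{u+1}+L_ua_{u,k+1}$. Using \eqref{eq:Fpos} and $\log\{(1+y)/(1-y)\}\le3y$ on $[0,1/2]$, we get $d(F_{u+1},L_uF_u)\le4\sigma^2\theta_u^{k+1}$. By Lemma~\ref{lem:birk},
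\[
d(F_{u+1},\alpha_{u+1})\le\tau\,d(F_u,\alpha_u)+\tfrac12\epsilon\,\tau^{-(s-1-u)/2}\;.
\]
If $r=0$, then $F_1=\alpha_1$. If $r>0$, then $d(F_{r+1},\alpha_{r+1})\le1+4\log\sigma$ by \eqref{eq:Fpos}, and $\tau^{s-1-r}=\tau^n\le\epsilon^2/\tau$. In both cases, iterating gives $d(F_s,\alpha_s)\le C\epsilon$. With $\Lambda=\inf F_s/\alpha_s$, this means
\[
1\le F_s/(\Lambda\alpha_s)\le\rme^{C\epsilon}\;.
\]
Finally, $\sigma b_s=\mu_{s-1}^N[\alpha_{s-1}^N]\le\frac32\kappa\sigma^2b_{s-1}$ and $F_s\ge3b_{s-1}/(4\sigma)$, so that $b_s\le2\kappa\sigma^2F_s$. By \eqref{eq:F} and the last inequality in \eqref{eq:event}, $\|\alpha_s^N/F_s-1\|_{\rmL^2(\nu)}\le\kappa\epsilon/4$. Combining this with the previous display proves the claim.
\end{proof}

The proof of Proposition~\ref{prop:fwd} used only the bounds in H\ref{H1} and $\lambda(\X)\le\sigma$, so it also applies to $\beta_s^N$. Apply both versions with the measure $(\nu+\phi_{s|T})/2$. Call the two constants $\Lambda$ and $\check\Lambda$, and let $G=\alpha_s^N\beta_s^N/(\Lambda\check\Lambda\alpha_s\beta_s)$. We may assume $C\ge1$. If $C\epsilon\le1/12$, the Cauchy--Schwarz inequality gives
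\[
\nu[|G-1|]+\phi_{s|T}[|G-1|]\le2(2C\epsilon+C^2\epsilon^2)\le6C\epsilon\le1/2\;.
\]
Since $\tilde\phi_{s|T}^N/\phi_{s|T}=G/\phi_{s|T}[G]$, it follows that $\nu[|\tilde\phi_{s|T}^N/\phi_{s|T}-1|]\le12C\epsilon$. The theorem follows on replacing $\epsilon$ by $\epsilon/(12C)$, because $(12C)^{-2/(k+1)}\ge(12C)^{-2}$.

\subsection{Proof of Theorem~\ref{thm:lik}}\label{proof:lik}
By \eqref{eq:key}, for $t\le T+1$,
\begin{equation}\label{eq:mart}
\alpha_t^N-\alpha_t=-\sum_{u=k+1}^tL_{t-1}\cdots L_u\,a_{u,k+1}\;.
\end{equation}
The function $a_{u,k+1}=D_{u-1}a_{u-1,k}$ is $\F_{u-1}$-measurable and centered given $\F_{u-2}$. The terms of \eqref{eq:mart} are thus martingale differences, which proves $\PE[Z^N]=Z$.

Let $M_t$ be the supremum of $\PE[\alpha_t^N(y)^2]/\alpha_t(y)^2$ over $y\in\X\cup\{\partial\}$, and put $M_{-1}=1$. The quantity $L_{t-1}\cdots L_uf(y)/\alpha_t(y)$ is the mean of $f/\alpha_u$ under a deterministic probability measure. Orthogonality and Jensen's inequality give
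\[
M_t\le1+\sum_{u=k+1}^t\sup_y\frac{\PE[a_{u,k+1}(y)^2]}{\alpha_u(y)^2}\;.
\]
With $z_t=\alpha_t(\partial)$, we have $z_t/\sigma\le\alpha_t\le\sigma z_t$ and $z_{t+1}\ge z_t/\sigma$. Let $r=u-k-1$. If $r\ge1$, then for every $x$,
\[
\PE[a_{r,0}(x)^2]\le\sigma^2\kappa\,\PE\left[\mu_{r-1}[(\alpha_{r-1}^N)^2]\right]\le\sigma^4\kappa z_{r-1}^2M_{r-1}\;,
\]
while $\alpha_u\ge\sigma^{-k-3}z_{r-1}$. By Lemma~\ref{lem:mom} with $p=2$,
\[
\sup_y\frac{\PE[a_{u,k+1}(y)^2]}{\alpha_u(y)^2}\le\left(\frac{8\sigma^2\kappa^2}N\right)^{k+1}\kappa\sigma^{2k+10}M_{r-1}\le\eta M_{r-1}\;,\qquad\eta=(C/N)^{k+1}\;.
\]
The same bound holds for $r=0$, since then $a_{0,0}=1$ and $\alpha_u\ge\sigma^{-k-2}$. By induction,
\[
M_t\le1+\eta\sum_{u=1}^t(1+\eta)^{u-1}=(1+\eta)^t\;.
\]
It remains to take $t=T+1$ and $y=\partial$.

\subsection{Proof of Theorem~\ref{thm:clt}}\label{proof:clt}
For $t>s$ we drop the accent and write $\mu_t^N$ and $\pi_t^N$ for the backward quantities. Order the set $I=\{0,\dots,T\}\setminus\{s\}$ as $0,\dots,s-1,T,\dots,s+1$. The two filters are independent, so in this order each generation is i.i.d.\ with law $\pi_t^N$ given the preceding ones. Define the random measures
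\[
\nu_t^N=\frac{\rmd\nu_t}{\rmd\mu_t}\,\mu_t^N\;,\qquad V_t^N=\sqrt N(\nu_t^N-\nu_t)\;,\qquad V_U^N=\bigotimes_{t\in U}V_t^N\quad(U\subset I)\;,
\]
and let $\nu_U=\bigotimes_{t\in U}\nu_t$. The conditional second moment of $V_t^N[f]$ is at most $\nu_t[f^2\rmd\nu_t/\rmd\pi_t^N]\le\iota^{-1}\nu_t[f^2]$. Conditioning successively, from the last element of $U$ to the first, gives
\begin{equation}\label{eq:L2}
\PE\left[V_U^N[F]^2\right]\le\iota^{-|U|}\nu_U[F^2]\;,\qquad F\in\rmL^2(\nu_U)\;.
\end{equation}

Call $S\subset I$ admissible if it contains no window. By induction on $t\le s$, $a_{t,j}$ ($j\le k$) is the sum of the functions $A_{t-1}\cdots A_01$, $A_u\in\{L_u^N,D_u\}$, in which no $k+1$ consecutive factors are of type $D$ and the final run of such factors has length exactly $j$. The same holds backward. Let $\varphi$ be the density in A\ref{A2}(ii). For bounded $f$, we obtain
\[
\frac{\mu_s[\alpha_s^Nf\beta_s^N]}Z=\sum_{S\text{ admissible}}\int f(x_s)\varphi(x_{0:T})\,\nu_s(\rmd x_s)\prod_{t\in S}(\nu_t-\nu_t^N)(\rmd x_t)\prod_{t\in I\setminus S}\nu_t^N(\rmd x_t)\;.
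\]
All these integrals converge absolutely by A\ref{A1}. Substituting $\nu_t^N=\nu_t+N^{-1/2}V_t^N$ turns the right side into
\[
\sum_{U\subset I}c_UN^{-|U|/2}V_U^N[F_U^f]\;,\qquad c_U=\sum_{S\subset U,\ S\text{ admissible}}(-1)^{|S|}\;,
\]
where $F_U^f\in\rmL^2(\nu_U)$ is obtained by integrating $f(x_s)\varphi$ against $\nu_t$ in each variable $x_t$, $t\notin U$.

The term $U=\emptyset$ equals $\phi_{s|T}[f]$. If $U$ is nonempty and admissible, all its subsets are admissible and $c_U=0$. If $U$ is a window, only $S=U$ is missing from the sum and $c_U=(-1)^k$. Every other $U$ has at least $k+2$ elements. Use \eqref{eq:L2} with $f=1$ for the denominator of \eqref{eq:est}, and with $f=\tilde h=h-\phi_{s|T}[h]$ for the numerator. This gives
\begin{equation}\label{eq:lead}
N^{(k+1)/2}\phi_{s|T}^N[\tilde h]=(-1)^k\sum_{U\text{ window}}V_U^N[F_U^{\tilde h}]+o_{\PP}(1)\;.
\end{equation}

For bounded $f$, $V_t^N[f]$ is a normalized sum of conditionally i.i.d.\ centered variables bounded by $2|f|_\infty/\iota$. Its conditional variance converges in probability to $\nu_t[f^2\rmd\nu_t/\rmd\pi_t]-\nu_t[f]^2$, because
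\[
\nu_t\left[\left|\frac{\rmd\nu_t}{\rmd\pi_t^N}-\frac{\rmd\nu_t}{\rmd\pi_t}\right|\right]\le\iota^{-2}|\pi_t^N-\pi_t|(\X)\;.
\]
Its conditional characteristic function therefore converges in probability to that of $\mathbb{G}_t[f\,\rmd\nu_t/\rmd\pi_t]$. By successive conditioning and linearity in $f$, any finite family of the $V_t^N[f]$ converges jointly to the corresponding Gaussian family.

Consequently $V_U^N[F]$ converges in law to $\mathbb{G}_U[F\,\rmd\nu_U/\rmd\pi_U]$, jointly over the windows, whenever each $F$ is a finite sum of products of bounded functions of one variable. Such sums are dense in $\rmL^2(\nu_U)$, and \eqref{eq:L2} holds uniformly in $N$ and for the limit. The convergence thus extends to $F_U^{\tilde h}$. As $H_U=F_U^{\tilde h}\,\rmd\nu_U/\rmd\pi_U$, \eqref{eq:lead} gives the stated limit. On products of functions of one variable, independence shows that distinct windows give uncorrelated terms and that $\PE[\mathbb{G}_U[H]\mathbb{G}_U[H']]=\pi_U[\Pi_UH\,\Pi_UH']$. The variance formula follows by density.

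\subsection{Proof of Theorem~\ref{thm:low}}\label{proof:low}
In both parts we draw the $g_t$ at random and bound the average risk from below. By conditioning on its random numbers, we may take the algorithm to be deterministic.

\paragraph{Proof of (i): the model.}
Choose a prime $p\in[20n,40n]$. For $y,z\in\mathbb{Z}_p$, let $W_{yz}\in\{-1,0,1\}$ be the Legendre symbol of $y-z$. This matrix satisfies the classical identities
\begin{equation}\label{eq:W}
W\one=0\;,\qquad W^\top=\pm W\;,\qquad WW^\top=pI-\one\one^\top\;.
\end{equation}
Let $\X=\{\pm1\}\times\mathbb{Z}_p$. For $u,v\in[-1,1]^p$, set
\begin{gather*}
q((e,z),(e',z'))=1+W_{zz'}/4+ee'/4\;,\\
g_0(e,z)=1+u_z/2\;,\qquad g_k(e,z)=1+ev_z/2\;,\qquad g_{k+1}(e,z)=1+e/2\;,
\end{gather*}
and $g_t=1$ otherwise. The model is regular and $q$ is doubly stochastic. Its $j$-step density is
\[
q^{(j)}((e,z),(e',z'))=1+4^{-j}p^{1-j}(W^j)_{zz'}+4^{-j}ee'\;.
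\]
Write $\bar u$ and $\bar v$ for the means of $u$ and $v$, and let $A_t(z)=1+\bar u/2+\frac12(4p)^{-t}(u^\top W^t)_z$. Direct computation gives $\alpha_t(e,z)=A_t(z)$ for $1\le t\le k$, and
\begin{equation}\label{eq:S}
\alpha_{k+1}(e,z)=A_{k+1}(z)+eS\;,\qquad Z=1+\frac{\bar u}2+\frac S2\;,\qquad S=\frac{(1+\bar u/2)\bar v}8+\frac{u^\top Mv}{16\cdot4^kp^{1+k/2}}\;.
\end{equation}
Here $M=p^{-k/2}W^k$, which by \eqref{eq:W} vanishes on $\one$ and is an isometry of $\one^\perp$.

\paragraph{What the algorithm learns.}
Let $E\subset\mathbb{R}^p$ be spanned by $\one$ and by the vectors $\delta_y$ and $W\delta_y$, where $y$ is $0$ or the second coordinate of a selected point. Then $\dim E\le2n+3\le p/4$. By \eqref{eq:W}, $E$ contains all the $W^j\delta_y$ and $(W^\top)^j\delta_y$ for these $y$. We claim that everything the algorithm learns is a function of the selected points and of the projections of $u$ and $v$ on $E$.

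This is clear for the values of the $g_t$. A bridge of length at most $k$ cannot integrate both $x_0$ and $x_k$. If it integrates neither, it does not involve $u$ or $v$. If it integrates $x_0$, it equals $1+\bar u/2$ or $A_t(y)$ for a selected $y$. If it integrates $x_k$, it equals $\lambda[fg_kf']$, where $f$ is $1$ or $q^{(j)}(x,\cdot)$, $f'$ is $1$, $q(\cdot,x')$ or $1+e/8$, and $x,x'$ are selected points. In all cases $f(e,z)=\psi_z+ae$ and $f'(e,z)=\psi'_z+a'e$, with known $\psi,\psi'\in E$ and known scalars $a,a'$. The part of $\lambda[fg_kf']$ that depends on $v$ is $(a'\psi+a\psi')^\top v/(2p)$. This proves the claim.

\paragraph{The remaining uncertainty.}
Let the coordinates of $u$ and $v$ be i.i.d.\ with density proportional to $(1-x^2)^4=\rme^{-V(x)}$ on $(-1,1)$. The constant $J=\PE[V''(u_0)^2]$ is finite. Let $\PE_*$ denote expectation given the selected points and the two projections on $E$.

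By the claim, applied after each choice, the event that a given sequence of points is selected is determined by the projections on the space $E$ attached to that sequence. There are finitely many sequences. Hence, under $\PE_*$, $u$ and $v$ are independent, and $u$ has a density proportional to $\prod_z(1-u_z^2)_+^4$ on a translate of $E^\perp$. This function is $C^2$ with compact support. Let $\zeta_u=(V'(u_z))_z$. For $a,b\in E^\perp$, integration by parts gives
\[
\PE_*[a^\top\zeta_u]=0\;,\qquad\PE_*[(a^\top\zeta_u)u]=a\;,\qquad\PE_*[(a^\top\zeta_u)(b^\top\zeta_u)]=\sum_za_zb_z\PE_*[V''(u_z)]\;,
\]
and likewise for $v$. Let $\Pi$ be the orthogonal projection on $E^\perp$, and put $G=\Pi M\Pi$ and $\Theta=\zeta_u^\top G\zeta_v$. Writing $G$ as a sum of matrices $ab^\top$ with $a,b\in E^\perp$, we get
\[
\PE_*[\Theta]=0\;,\qquad\PE_*[\Theta\,u^\top Mv]=\sum_{y,z}G_{yz}^2\;,\qquad\PE_*[\Theta^2]=\sum_{y,z}G_{yz}^2\,\PE_*[V''(u_y)V''(v_z)]\;.
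\]
The matrix $G$ preserves norms on $\{a\in E^\perp:Ma\in E^\perp\}$, a space of dimension at least $p-2\dim E\ge p/2$. Thus $\sum G_{yz}^2\ge p/2$. The rows and columns of $G$ have norm at most $1$, so the inequality $2V''(u_y)V''(v_z)\le V''(u_y)^2+V''(v_z)^2$ gives $\PE[\Theta^2]\le pJ$. For any square integrable function $\hat F$ of the conditioning variables, the Cauchy--Schwarz inequality now yields
\[
\PE\left[(u^\top Mv-\hat F)^2\right]\ge\frac{\PE[\Theta(u^\top Mv-\hat F)]^2}{\PE[\Theta^2]}\ge\frac p{4J}\;.
\]

By \eqref{eq:S}, every estimator of $S$ based on these variables has root mean square error at least $4^{-k}p^{-(k+1)/2}/(32\sqrt J)$. Since $\bar u$ is known, $Z\le2$ and $p\le40n$, the bound for $Z$ follows. The ratio of the density of $\phi_{T|T}$ at $(1,0)$ and $(-1,0)$ is $R=3(A+S)/(A-S)$, where $A=A_{k+1}(0)\in[1/2,3/2]$ is known. Hence $S=A(R-3)/(R+3)$ is a known $1$-Lipschitz function of $R\in[0,\infty)$, and the bound for $R$ follows as well.

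\paragraph{Proof of (ii).}
Let $\X=\{1,\dots,2n\}\times\{\pm1\}^2$. For $x=(i,e_1,e_2)$ put $a(x)=e_1$ and $b(x)=(e_1+e_2)/2$. Let $v_1,\dots,v_{2n}$ be independent uniform signs, and set
\[
q(x,x')=1+b(x)a(x')/2\;,\qquad g_0=g_{2k}=1+a/2\;,\qquad g_k(x)=1+v_ie_1e_2/2\;,
\]
with $g_t=1$ otherwise. The model is regular and $q$ is doubly stochastic. A bridge of length at most $k$ that integrates $x_k$ integrates neither $x_0$ nor $x_{2k}$. If one of its ends is $\partial$, it equals $\lambda[g_kf]$ for a known $f$ in the span of $1,e_1,e_2$, and so does not depend on $v$. The algorithm therefore learns at most $n$ of the signs and nothing about the others.

Since $\lambda[ab]=\lambda[ab\,e_1e_2]=1/2$, we find $\alpha_k=1+4^{-k}a/2$, $\beta_k=1+4^{-k}b$ and
\[
Z=\lambda[\alpha_kg_k\beta_k]=1+16^{-k}(1/4+\bar v/8)\le2\;.
\]
The conditional variance of $\bar v$ is at least $n/(2n)^2$, which proves (ii).

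\subsection{Proof of Corollary~\ref{cor:cost}}\label{proof:cost}
One time step costs $\mathcal{O}((k+1)^2N^2m^k)$. Take $k+1=\lceil2\sqrt{\ell/\log m}\,\rceil$, so that
\[
m^k\le\rme^{2\sqrt{\ell\log m}}\;,\qquad\rme^{2\ell/(k+1)}\le\rme^{\sqrt{\ell\log m}}\;.
\]
For (i), take $N=\lceil C\rme^{2\ell/(k+1)}\rceil$ in Theorem~\ref{thm:lik}. The relative variance is then at most $\rme^{\epsilon^2/2}-1\le\epsilon^2$. For (ii), take $N=\lceil C^{-1}\rme^{2\ell/(k+1)}\log(B(k+1)/\epsilon)\rceil$ in Theorem~\ref{thm:dev}. Both choices have the announced cost.

Conversely, let $A$ be a budget per time step. Let $k\ge1$ be the smallest integer with $m^{k+1}>(k+2)A$, so that $k\sim\log A/\log m$ as $A\to\infty$. At horizon $T=k+1$ the total budget is $(k+2)A$. It pays for no bridge longer than $k$ and involves at most $2(k+2)A$ points. By Theorem~\ref{thm:low}(i), a relative error $\epsilon$ on all regular models requires
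\[
\log(1/\epsilon)\le(1+o(1))\frac{\log^2A}{2\log m}\;.
\]
Since $\log(T+1)=o(\log A)$, the same bound holds for $\ell$. Thus $\log A\ge(\sqrt2-o(1))\sqrt{\ell\log m}$.

\appendix
\section{Moment and contraction inequalities}
The first lemma is the Marcinkiewicz--Zygmund inequality in the form given in \cite{rio}.
\begin{lem}\label{lem:rio}
If $p\ge2$ and $\Delta_1,\dots,\Delta_N$ are martingale differences in $\rmL^p$, then $\|\sum_i\Delta_i\|_p^2\le(p-1)\sum_i\|\Delta_i\|_p^2$.
\end{lem}
The second is Birkhoff's contraction theorem \cite{birkhoff}.
\begin{lem}\label{lem:birk}
For functions bounded away from $0$ and $\infty$, let $d(f,f')=\osc(\log(f/f'))$. If $\mu_t$ is finite and $\sigma^{-1}\le q\le\sigma$, then
\[
d(L_tf,L_tf')\le\tau\,d(f,f')\;,\qquad\tau=\frac{\sigma^2-1}{\sigma^2+1}\;.
\]
\end{lem}

\end{document}
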